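# Optimal Communication–Randomness Trade-offs in $L_2$ Mean Estimation under Central Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much secret randomness clients need in order to obtain privacy amplification from compression. The sparsified Gaussian mechanism approaches the error of the uncompressed Gaussian mechanism while sending a small fraction of the coordinates, but it hides an independent coin for every coordinate.

Consider $n$ clients who send $\gamma d$ bits each about vectors in $\mathbb R^d$, where $(\log d)/n\ll\gamma\ll1$, under $(\alpha,\varepsilon)$-Rényi differential privacy with $\alpha$ fixed and $\varepsilon\le1$. Suppose that the Gaussian mechanism's error is small and that the message length suffices to match it up to a constant. We show that doing so takes
$$\Theta\big(\varepsilon/\gamma+\log(1/\gamma)\big)$$
secret bits per client. The upper bound draws the sparsification mask from a Reed–Solomon code. The lower bound holds for arbitrary encoders and an arbitrary trusted server, even though the server has unlimited secret randomness of its own. Its main tool is a new information inequality for sums of independent subgaussian vectors with small covariance.

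## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly averaging updates computed on clients' devices. These updates are both large and sensitive, so the clients compress them and the server releases their mean with differential privacy (DP). The two steps interfere with each other. An unbiased compressor that keeps a $\gamma$ fraction of the coordinates multiplies the squared sensitivity by about $1/\gamma$, and a direct analysis multiplies the noise variance by the same factor.

Chen et al. (2023) remove this factor with the coordinate-subsampled Gaussian mechanism (CSGM), whose analysis uses the fact that the adversary does not know which coordinates were kept. Chen et al. (2024) give a sharper $L_2$ accountant and extend it to streaming DP. In both works, every client has a secret mask with an independent entry for each coordinate.

The resulting guarantee depends on a resource that does not appear in the usual communication–privacy–accuracy trade-off: the secret randomness used on the device. How much of it is needed? There are reasons to expect very little. Random sketches can often be generated from logarithmic seeds. The server is also trusted, has its own coins, and may process the messages nonlinearly.

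**Our contribution.** We determine the required amount up to constants. Firstly, we give a short-seed version of CSGM with an explicit Rényi accountant. With messages of $b=\gamma d\ge n\varepsilon$ bits, it comes within a constant of the Gaussian mechanism using $O(\varepsilon/\gamma+\log(1/\gamma))$ secret bits per client (Corollary 4.2).

Secondly, and as our main result, we prove that every scheme needs this many bits (Theorem 5.1 and Corollary 5.2). In particular,
$$(\text{message length})\times(\text{secret seed length})\gtrsim\varepsilon d .$$
At the smallest feasible message length, $b\asymp n\varepsilon$, the cohort must therefore hold $\Omega(d)$ secret bits in total. For example, if $\varepsilon=1$ and $n=b=d^{0.6}$, each client needs $\Theta(d^{0.4})$ of them.

Finally, we bound the error from both sides for shorter seeds. These bounds match outside an intermediate range, which is described after Corollary 5.2.

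## 2 Related Work

**Compression under central DP.** Besides the two works above, Asi et al. (2025) obtain amplification by secretly sampling blocks of coordinates in a two-server system. We adopt their use of blocks and correlate the block choices through a code. The lower bound in Chen et al. (2023) is the larger of a communication bound and a privacy bound, so it does not depend on the seed length. Those two kinds of bound go back to work on distributed estimation (Braverman et al., 2016; Barnes et al., 2020) and on fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2021). We start from the same score identity, in the form used to prove the van Trees inequality (Gill and Levit, 1995).

**Randomness complexity of DP.** Canonne et al. (2025), Ghentiyala et al. (2026) and Kalinin and Pagh (2026) count the random bits used by a curator who sees the data. Hopkins and Moran (2025) ask about derandomizing the subsampling of records. In our problem the curator's randomness is free, and only the bits that influence the clients' messages are counted.

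**Gaussian comparison.** Van Handel (2025) shows that subgaussian vectors are dominated by Gaussians in convex order. Hua, Song and Tudose (2026) realize this domination by a coupling with strongly log-concave conditional laws, to which they apply Caffarelli's theorem. We use both of their steps. Applied directly to a sum of $N$ vectors, these results give a variance factor $N$, whereas we need a factor close to the actual covariance. Comparisons of that strength have been obtained for conditionally log-concave summands (arXiv:2612.43060). Our summands are discrete.

## 3 Preliminaries and Setups

### 3.1 Mean Estimation with Secret Seeds

Client $i\in[n]$ holds $g_i\in\mathbb R^d$ with $|g_i|\le1$. The server estimates $\mu=\frac1n\sum_ig_i$.

**Definition 3.1.** A *$(b,r)$-scheme* uses public randomness $U$ and independent uniform seeds $R_i\in\{0,1\}^r$. Client $i$ sends
$$Y_i=\mathcal E_i(g_i,R_i,U)\in\{0,1\}^b,$$
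where $\mathcal E_i$ is deterministic. The server computes $\hat\mu$ from $(Y^n,R^n,U)$ and unlimited private randomness.

The scheme is *$(\alpha,\varepsilon)$-RDP* if, for every value of $U$, replacing one client's vector changes the law of $\hat\mu$ by at most $\varepsilon$ in the Rényi divergence $D_\alpha$. Its error is $\mathsf{MSE}=\sup_{g^n}\mathbb E|\hat\mu-\mu|^2$.

The uncompressed Gaussian mechanism has $\mathsf{MSE}=2\alpha d/(n^2\varepsilon)$.

**Remark 3.2.** The seed includes any secret bits that the server gives the client in advance. Coins known only to the client are also covered, since the server may ignore them. Privacy is information-theoretic throughout. Against computationally bounded adversaries, a pseudorandom generator could be used instead.

### 3.2 Two Gaussian Inequalities

Let $Z$ be a standard Gaussian vector and $W$ any random variable. We use the transport and logarithmic Sobolev inequalities in the form
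$$\mathbb E\big|\mathbb E[Z\mid W]\big|^2\le2I(Z;W)\le\mathbb E\big|\nabla_z\log p(W\mid Z)\big|^2. \tag{1}$$
The second inequality requires a smooth likelihood $p$.

**Notation.** We write $\gamma=b/d$ and $\ell=1+\log d$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Information is measured in nats. The letters $c,C$ denote universal positive constants that may change between lines. A random vector $S$ is *Gaussian-dominated* if $\mathbb Ef(S)\le\mathbb Ef(Z)$ for every convex $f$.

## 4 Differentially Private $L_2$ Mean Estimation with Short Seeds

We first flatten the inputs with Kashin's representation (Lyubarskii and Vershynin, 2010). There are a universal $K_0$ and a matrix $V\in\mathbb R^{d\times2d}$ with $VV^\top=I$ such that every $g$ in the unit ball equals $Va$ for some $a$ with $\|a\|_\infty\le K_0/\sqrt{2d}$.

> **Algorithm 1: CSGM with Reed–Solomon masks**
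>
> **Parameters:** powers of two $b,q,m$ with $qb\le2d$ and $m\le\min\{q,b\}$; an integer $k\ge1$; distinct $z_1,\dots,z_m\in\mathbb F_q$; a noise level $\sigma$.
>
> For each client $i$, independently:
> 1. Write $g_i=Va_i$. Using *public* uniform thresholds, round to $x_i\in\{\pm1\}^{2d}$ with $\mathbb Ex_i=\sqrt{2d}\,a_i/K_0$.
> 2. *Publicly* draw a uniform list of $qb$ distinct coordinates. Split it into $m$ segments, each with $q$ blocks of $b/m$ coordinates.
> 3. *Secretly* draw a uniform polynomial $p_i$ of degree less than $k$ over $\mathbb F_q$. Let $s_i\in\{0,1\}^{2d}$ select block $p_i(z_l)$ in segment $l$, for each $l$. If $q=1$, there is nothing to draw.
> 4. Send the $b$ selected signs of $x_i$.
>
> **Return** $\hat\mu=\frac{K_0\sqrt{2d}}{nb}\,V\big(\sum_is_i\odot x_i+\sigma Z\big)$, where $Z\sim\mathcal N(0,I_{2d})$.

The seed has $k\log_2q$ bits.

**Theorem 4.1.** Let $\Lambda=b/\sigma^2$. For integers $\beta\ge2$, put
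$$\varepsilon_\beta=\frac1{\beta-1}\sum_{j=1}^{\beta-1}\Big[\frac mq\big(e^{j\Lambda/m}-1\big)+q^{-k}\big(e^{j\Lambda}-1\big)\Big]. \tag{2}$$
Algorithm 1 is $(\alpha,\frac52\varepsilon_{2\alpha})$-RDP for every integer $\alpha\ge2$, even if the other clients' seeds are revealed. If adjacency instead means removing one message from the sum, it is $(\alpha,\varepsilon_\alpha)$-RDP. It is unbiased, and
$$\mathsf{MSE}\le2K_0^2\Big(\frac d{nb}+\frac{d^2}{n^2b\Lambda}\Big).$$

The proof is in Appendix A.1. The first term of (2) is what independent block choices would cost. The second is the cost of the short seed.

### 4.1 Compared to the Gaussian Mechanism

**Corollary 4.2.** Let $\alpha\ge2$ and $r\ge0$ be integers, $0<\varepsilon\le1$, and $d/n\le b\le d$. There is an $(\alpha,\varepsilon)$-RDP $(b,3r)$-scheme with
$$\mathsf{MSE}\le C\alpha\Big(\frac d{nb}+\frac d{n^2\varepsilon}+\frac{d^2}{n^2b\,\min\{2^r\varepsilon,\ r+\varepsilon\}}\Big). \tag{3}$$

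*Proof.* Round $b$ down to a power of two. Let $q$ be the largest power of two not exceeding $\min\{2^r,2d/b\}$, and let $m=\min\{q,b\}$. Take $k=\lfloor3r/\log_2q\rfloor$, or $k=1$ if $r=0$. Then $q^k\ge4^r$. Set
$$\lambda=\tfrac1{10}\min\{b,\ \varepsilon q,\ r+\varepsilon\},\qquad\Lambda=\lambda/(2\alpha).$$
Consider (2) with $\beta=2\alpha$. Since $\lambda\le m$, the first term in the bracket is at most $2\lambda/q\le\varepsilon/5$. The second is at most
$$4^{-r}\lambda e^\lambda\le4^{-r}\cdot\tfrac1{10}\varepsilon2^r\cdot e^{(r+1)/10}\le\varepsilon/5.$$
Thus $\frac52\varepsilon_{2\alpha}\le\varepsilon$. Substituting $\Lambda$ into the error bound and using $d/(nb)\le2$ gives (3). $\square$

If $b\ge n\varepsilon$ and $r\ge\varepsilon/\gamma+\log_2(1/\gamma)$, then (3) is within a universal constant of the Gaussian mechanism's error.

### 4.2 Compared to $L_2$-CSGM (Chen et al., 2024)

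An independent Bernoulli mask has entropy of order $b\log(1/\gamma)$. At $b\asymp n\varepsilon$, Algorithm 1 reduces this to $O(d/n+\log(1/\gamma))$.

The sharp privacy constant of $L_2$-CSGM is also retained. When $\alpha\Lambda/m\to0$ and the seed term is negligible, $\varepsilon_\alpha\sim\alpha\Lambda/(2q)$. This is the Rényi loss of the Gaussian mechanism applied to the mask-averaged vector $\mathbb E[s_i\odot x_i\mid U]$.

## 5 Lower Bound for General Compression Schemes

We now show that no choice of encoders or server avoids the cost of the seed.

The plan is to draw the inputs around a random center $\theta$. An accurate estimate must correlate with the score $S$ of the messages with respect to $\theta$. Privacy and a short seed limit the information that the estimate carries about the messages. If $S$ were Gaussian with covariance $O(n\gamma)I$, inequality (1) would finish the proof. General encoders raise two difficulties.

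- The score can have heavy tails. With small probability, all clients may describe the same direction. The generic subgaussian variance bound is then $n$, which loses exactly the factor $1/\gamma$ that we want to prove.
- Communication bounds only the trace of the score's covariance. Its large eigenspaces can move with $\theta$, so a fixed projection cannot remove them.

**Theorem 5.1.** There are universal $c,\gamma_0>0$ for which the following holds. Let $\alpha\ge2$, $0<\varepsilon\le1$, $\log n\le d$ and $\ell/n\le\gamma\le\gamma_0$. Put $w_*=\lceil\ell/(n\gamma^2)\rceil$. Every $(\alpha,\varepsilon)$-RDP $(b,r)$-scheme satisfies
$$\mathsf{MSE}\ge c\min\Big\{1,\ \frac d{nb}+\frac d{n^2\varepsilon}+\frac{d^2}{n^2b\,\min\{2^r\varepsilon,\ r+w_*\varepsilon\}}\Big\}. \tag{4}$$

**Corollary 5.2.** There is a universal $C$ for which the following holds. Let $\alpha\ge2$, $0<\varepsilon\le1$, $\log n\le d$, $A\ge1$ and $CA\ell/n\le\gamma\le1/(CA)$. If an $(\alpha,\varepsilon)$-RDP $(b,r)$-scheme has $\mathsf{MSE}\le Ad/(n^2\varepsilon)\le1/C$, then
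$$b\ge\frac{n\varepsilon}{CA}\qquad\text{and}\qquad r\ge\max\Big\{\frac{\varepsilon}{CA\gamma},\ \log_2\frac1{CA\gamma}\Big\}.$$

*Proof.* Take $C\ge\max\{1,4/c,1/\gamma_0\}$. Since $\mathsf{MSE}<c$, inequality (4) gives $b\ge cn\varepsilon/A$ and
$$\min\{2^r\varepsilon,\ r+w_*\varepsilon\}\ge c\varepsilon/(A\gamma).$$
The claim follows because $w_*\le2/(CA\gamma)\le c/(2A\gamma)$. $\square$

Corollaries 4.2 and 5.2 together give the seed length stated in the abstract. We add two remarks.

First, the bound involving $r+w_*\varepsilon$ uses only Kullback–Leibler privacy and the entropy bound $H(R^n)\le nr$. It therefore holds even if the clients pool their secret bits into one common key.

Second, for fixed $\alpha$, the bounds (3) and (4) agree up to constants in the error and the seed length in each of these cases:

- $n\gamma^2\ge\ell$;
- $r\ge w_*\varepsilon$;
- $2^r\varepsilon\le r+\varepsilon$.

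In the remaining intermediate range, we do not determine the optimal error.

### 5.1 Proof of Theorem 5.1

The following inequality handles the first difficulty. It is proved in Appendix A.2.

**Theorem 5.3.** Let $S_1,\dots,S_N$ be independent, finitely supported, Gaussian-dominated vectors in $\mathbb R^d$. Put
$$K=\Big\|\sum_j\operatorname{Cov}(S_j)\Big\|+\sqrt{N\ell}.$$
For every random variable $W$ and every function $u$ with $|u(W)|\le1$,
$$\mathbb E\Big\langle u(W),\sum_jS_j\Big\rangle\le C\sqrt{K\,I(W;S_1,\dots,S_N)}.$$

To make the term $\sqrt{N\ell}$ harmless, we merge the clients into groups with correlated data.

**The hard distribution.** Fix an integer $w\in[1,n]$. Split the clients into $N=\lceil n/w\rceil\le2n/w$ groups of sizes $n_j\le w$. Draw $t$ uniformly from $[1,2]$, and draw $\theta\sim\mathcal N(0,tI)$. For client $i$ in group $j$, put
$$X_i=\theta+\sqrt{3-t}\,\zeta_j+Z_i,$$
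where all $\zeta_j$ and $Z_i$ are independent standard Gaussians. Let $g_i$ be the projection of $X_i/(8\sqrt d)$ onto the unit ball, and let $\hat\theta=8\sqrt d\,\hat\mu$.

Since $X_i\sim\mathcal N(0,4I)$, Gaussian concentration gives
$$\mathbb E(|X_i|-8\sqrt d)_+^2\le8e^{-9d/2}\le8/n.$$
Also $\mathbb E|\frac1n\sum_iX_i-\theta|^2\le3wd/n$. Therefore
$$\varrho^2:=2\,\mathbb E|\hat\theta-\theta|^2\le Cd\,(\mathsf{MSE}+w/n). \tag{5}$$

Write $\omega=(U,R^n)$. Given $(\theta,t,\omega)$, the groups' messages $Y_{(j)}$ are independent. Their scores with respect to $\theta$ are
$$S_j=\mathbb E[\zeta_j\mid Y_{(j)},\theta,t,\omega]\big/\sqrt{3-t}.$$
Let $S=\sum_jS_j$, and let $J_t(\theta)=\sum_j\operatorname{Cov}(S_j\mid\theta,t,\omega)$ be the Fisher information matrix. Group $j$ sends $n_jb$ bits, so (1) gives
$$\operatorname{tr}J_t(\theta)\le2nb\qquad\text{for all }\theta,t,\omega. \tag{6}$$

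**Accuracy forces correlation with the score.** Let $\Pi=\Pi_{t,\omega}(\theta)$ be a symmetric matrix field that is smooth in $\theta$ with bounded derivatives. Suppose that
$$0\preceq\Pi\preceq I,\qquad\operatorname{tr}\Pi\ge d/2,\qquad\mathbb E\sum_k\|\partial_k\Pi\|_F^2\le2d. \tag{7}$$
Let $\phi$ be the projection onto the ball of radius $\varrho$. Define
$$u=\phi(\hat\theta-\theta)/\varrho,\qquad\Gamma=\mathbb E\langle u,\Pi S\rangle.$$
Given the messages and $\omega$, the law of $\hat\theta$ does not depend on $\theta$. Integration by parts in $\theta$ therefore gives
$$\mathbb E\operatorname{tr}\big(\Pi\,\nabla\phi(\hat\theta-\theta)\big)=\varrho\,\mathbb E\langle u,\ \Pi S-\delta\Pi\rangle,\qquad\delta\Pi:=\Pi\theta/t-\operatorname{div}\Pi.$$
The Jacobian $\nabla\phi$ is positive semidefinite and equals $I$ inside the ball. By Markov's inequality, the left side is at least $d/4$.

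For a vector field $v$ and fixed $t$, two further integrations by parts give
$$\mathbb E\big(\langle v,\theta\rangle/t-\operatorname{div}v\big)^2=\mathbb E|v|^2/t+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).$$
Applying this to the rows of $\Pi$ shows that $\mathbb E|\delta\Pi|^2\le3d$. Hence $d/4\le\varrho(\Gamma+\sqrt{3d})$, and (5) yields
$$\mathsf{MSE}+w/n\ge c\min\{1,\ d/\Gamma_+^2\}. \tag{8}$$

**Privacy and a short seed limit the information.** In this paragraph, condition on $(\theta,t,U)$. Privacy implies $I(Z_i;\hat\theta\mid Z_{-i},\zeta)\le\varepsilon$. By independence and the chain rule, every set $\mathcal G$ of clients satisfies
$$I\big((Z_i)_{i\in\mathcal G};\hat\theta\mid\zeta\big)\le|\mathcal G|\,\varepsilon.$$
The law of $\hat\theta$ given $\zeta$ is a finite mixture with smooth weights, and
$$\nabla_{\zeta_j}\log p(\hat\theta\mid\zeta)=\sqrt{3-t}\;\mathbb E\Big[\sum_{i\in\text{group }j}Z_i\ \Big|\ \hat\theta,\zeta\Big].$$
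Apply the second inequality of (1) to $\zeta$, and then the first to each normalized group sum. This gives
$$I(\zeta;\hat\theta)\le\frac{3-t}2\sum_j2n_j^2\varepsilon\le2wn\varepsilon. \tag{9}$$
So $I(\zeta,Z^n;\hat\theta)\le3wn\varepsilon$. Given $R^n$, the messages are functions of $(\zeta,Z^n)$, and hence
$$I(Y^n;\hat\theta\mid R^n)\le I(\zeta,Z^n;\hat\theta)+H(R^n)\le n(r+3w\varepsilon). \tag{10}$$

**The first two terms.** Take $w=1$ and $\Pi=I$. By (6), $\Gamma\le\sqrt{2nb}$. Since $n\gamma\ge1$, inequality (8) gives $\mathsf{MSE}+1/n\ge c/(n\gamma)$. For small enough $\gamma_0$, it follows that
$$\mathsf{MSE}\ge c/(n\gamma)=cd/(nb).$$
Consequently, whenever $w\le2/\gamma$, the term $w/n$ can be dropped from (8) by adjusting $c$.

With the same choices, $\Gamma=\mathbb E\big[\langle u,\sum_j\zeta_j\rangle/\sqrt{3-t}\,\big]$. By (1) and (9), this is at most $2n\sqrt\varepsilon$. Thus $\mathsf{MSE}\ge c\min\{1,d/(n^2\varepsilon)\}$.

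**Damping the large eigenspaces.** We now construct a weight $\Pi$ that handles the second difficulty. Fix $\omega$, and define
$$M_t(\theta)=\frac{\mathbb E_ZJ_2(\theta+\sqrt{2-t}\,Z)}{2n\gamma},\qquad\Pi=(I+M_t)^{-1}.$$
As $J_2$ is bounded, $\Pi$ is smooth with bounded derivatives for $t<2$.

By (6), $\operatorname{tr}M_t\le d$, so Jensen's inequality gives $\operatorname{tr}\Pi\ge d/2$. Each group's message law at $(\theta,t)$ is the average of its laws at $(\theta+\sqrt{2-t}\,Z,\,2)$. Convexity of Fisher information therefore gives $J_t\preceq2n\gamma M_t$, and hence
$$\Pi J_t\Pi\preceq\tfrac12n\gamma I. \tag{11}$$

It remains to check the last condition in (7). For a standard Brownian motion $B$, the process $M_t(B_t)$ is a martingale. Itô's formula gives
$$\frac d{dt}\mathbb E\log\det\big(I+M_t(B_t)\big)=-\frac12\,\mathbb E\sum_k\big\|\Pi^{1/2}(\partial_kM_t)\Pi^{1/2}\big\|_F^2.$$
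The log-determinant lies in $[0,d]$. Moreover, $\partial_k\Pi=-\Pi(\partial_kM_t)\Pi$, whose Frobenius norm is at most that of $\Pi^{1/2}(\partial_kM_t)\Pi^{1/2}$. Integrating over $t\in[1,2]$ proves (7).

**The term $r+w_*\varepsilon$.** Take this $\Pi$ and $w=w_*$. Since $\ell\le n\gamma$, we have $w_*\le\min\{n,2/\gamma\}$.

Given $(\theta,t,\omega)$, the vectors $\Pi S_j$ are independent and finitely supported. Each is a conditional expectation of a linear contraction of $\zeta_j$, so it is Gaussian-dominated. By (11) and $N\ell\le2n^2\gamma^2$, Theorem 5.3 applies with $K\le2n\gamma$. Averaging over $(\theta,t,\omega)$ and using (10), we obtain
$$\Gamma_+^2\le Cn^2\gamma\,(r+w_*\varepsilon).$$
By (8), $\mathsf{MSE}\ge c\min\{1,\ d^2/(n^2b(r+w_*\varepsilon))\}$.

**The term $2^r\varepsilon$.** Let each client send its messages for all $2^r$ seeds, and let the server draw the seeds itself. This is a $(2^rb,0)$-scheme with the same output law. The derivations of (8) and (11) did not use an upper bound on $\gamma$, so they apply to this scheme with $2^r\gamma$ in place of $\gamma$.

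Take $w=1$ and condition on $(\theta,t,U)$. Now $S_i$ is a centered function of $X_i$. By order-2 privacy and joint convexity, the $\chi^2$-divergence of the law of $(X_i,\hat\theta)$ from the product of its marginals is at most $e^\varepsilon-1\le2\varepsilon$. Cauchy–Schwarz gives
$$\mathbb E\langle u,\Pi S_i\rangle\le\big(2\varepsilon\,\mathbb E[u^\top\Pi\operatorname{Cov}(S_i)\Pi u]\big)^{1/2}.$$
Summing over $i$ and using (11) yields $\Gamma_+^2\le n^2\gamma\,2^r\varepsilon$. Hence $\mathsf{MSE}\ge c\min\{1,\ d^2/(n^2b\,2^r\varepsilon)\}$.

The four lower bounds together prove (4). $\square$

## 6 Conclusion

Privacy amplification via compression requires secret randomness at the clients, and the server's own randomness cannot replace it. To keep the Gaussian mechanism's accuracy while compressing by a factor $1/\gamma$, each client needs $\Theta(\varepsilon/\gamma+\log(1/\gamma))$ secret bits, and Reed–Solomon masks attain this. If the term $\sqrt{N\ell}$ in Theorem 5.3 could be replaced by $\ell$, our proof would also close the intermediate range between (3) and (4). We leave this question open, along with the case of interactive protocols.

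## References

- H. Asi, V. Feldman, H. Keller, G. Rothblum, K. Talwar (2025). PREAMBLE: Private and efficient aggregation of block sparse vectors and applications. arXiv:2503.11897.
- L. Barnes, Y. Han, A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- M. Bun, J. Ullman, S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- T. Cai, Y. Wang, L. Zhang (2021). The cost of privacy. *Ann. Statist.*
- C. Canonne, F. Su, S. Vadhan (2025). The randomness complexity of differential privacy. *ITCS*.
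- W.-K. Chen (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
- W.-N. Chen, D. Song, A. Özgür, P. Kairouz (2023). Privacy amplification via compression. arXiv:2304.01541.
- W.-N. Chen, B. Isik, P. Kairouz, A. No, S. Oh, Z. Xu (2024). Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy. *ICML*.
- S. Ghentiyala, P. Kamath, R. Kumar, P. Manurangsi (2026). Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880.
- R. Gill, B. Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- M. Hopkins, S. Moran (2025). The role of randomness in stability. arXiv:2502.08007.
- D. Hua, A. Song, S. Tudose (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.
- N. Kalinin, R. Pagh (2026). Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320.
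- Y. Lyubarskii, R. Vershynin (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*.
- I. Mironov (2017). Rényi differential privacy. *CSF*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- R. van Handel (2025). On the subgaussian comparison theorem. Preprint.
- A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

## A Proofs

### A.1 Proof of Theorem 4.1

The vectors $s_i\odot x_i$ are independent, have squared norm $b$, and have mean $ba_i/(K_0\sqrt{2d})$. Together with $VV^\top=I$, this gives unbiasedness and the error bound.

For privacy, fix $U$ and the other clients' seeds. Let $P$ be the law of $s\odot x+\sigma Z$, let $Q$ be the law of $\sigma Z$, and put $L=dP/dQ$. For independent secret polynomials $p^1,\dots,p^\beta$, Gaussian integration gives
$$\mathbb E_QL^\beta=\mathbb E\exp\Big(\frac\Lambda m\sum_{j<j'}\#\{l:p^j(z_l)=p^{j'}(z_l)\}\Big).$$

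Condition on the first $j$ polynomials, and let $n_{l,v}$ count those that take the value $v$ at $z_l$. The factor contributed by $p^{j+1}$ is
$$\prod_{l=1}^m\Big(1+\sum_v\big(e^{\Lambda n_{l,v}/m}-1\big)\mathbf 1\{p^{j+1}(z_l)=v\}\Big).$$
For each $l$, the coefficients sum to at most $\tau=e^{j\Lambda/m}-1$. A uniform polynomial takes prescribed values at $h$ distinct points with probability at most $q^{-\min\{h,k\}}\le q^{-h}+q^{-k}$. Expanding the product therefore bounds its conditional expectation by
$$(1+\tau/q)^m+q^{-k}(e^{j\Lambda}-1)\le\exp\big(m\tau/q+q^{-k}(e^{j\Lambda}-1)\big).$$
Iterating over $j=\beta-1,\dots,1$ proves $D_\beta(P\|Q)\le\varepsilon_\beta$.

For the reverse direction we use Theorem 1 of W.-K. Chen (2023). It states that if $F$ is convex and $\mathbb Ee^{\lambda F(Z)}<\infty$ for all $\lambda>0$, then $\Psi(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda F(Z)}$ is convex on $\mathbb R$. This applies to $F(z)=\log L(\sigma z)$, which is a log-sum-exp of affine functions. Since $\Psi(1)=0$,
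$$D_\beta(Q\|P)=-\Psi(1-\beta)\le\frac\beta{\beta-1}\Psi(\beta)=D_\beta(P\|Q).$$

Finally, let $P'$ correspond to a replacement input. The weak triangle inequality (Mironov, 2017) gives
$$D_\alpha(P\|P')\le\frac{\alpha-1/2}{\alpha-1}D_{2\alpha}(P\|Q)+D_{2\alpha-1}(Q\|P')\le\tfrac52\varepsilon_{2\alpha}.\qquad\square$$

### A.2 Proof of Theorem 5.3

We need two lemmas. The first is an information form of the Maurey–Pisier argument. The second is the usual moment calculation for matrix martingales.

**Lemma A.1.** Let $\Xi$ be a standard Gaussian vector independent of a finitely valued variable $\Omega$. Let $\Phi(\Xi,\Omega)\in\mathbb R^d$ be Lipschitz in $\Xi$, with $\mathbb E[\Phi\mid\Omega]=0$. If $|u(W)|\le1$, then
$$\mathbb E\langle u(W),\Phi\rangle\le\sqrt{2\,I(W;\Xi,\Omega)\;\mathbb E\|\nabla_\Xi\Phi\|^2}.$$

*Proof.* Use an independent Brownian bridge to extend $\Xi$ to a Brownian motion with $B_1=\Xi$. This does not change the mutual information. By Itô's formula,
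$$\Phi=\int_0^1\Sigma_s\,dB_s,\qquad\Sigma_s=\mathbb E[\nabla_\Xi\Phi\mid B_s,\Omega].$$
Put $\mathcal Q=\int_0^1\|\Sigma_s\|^2ds$, so that $\mathbb E\mathcal Q\le\mathbb E\|\nabla_\Xi\Phi\|^2$. For each fixed $|u|\le1$ and $\lambda>0$, we have $\mathbb E\exp(\lambda\langle u,\Phi\rangle-\lambda^2\mathcal Q/2)\le1$. The Donsker–Varadhan inequality now gives
$$\lambda\,\mathbb E\langle u(W),\Phi\rangle-\lambda^2\,\mathbb E\mathcal Q/2\le I(W;\Xi,\Omega).$$
Optimize over $\lambda$. $\square$

**Lemma A.2.** Let $f$ map $\mathbb R^d$ to symmetric $d\times d$ matrices, with $0\preceq f\preceq NI$ and $\mathbb Ef(Z)\preceq\nu I$. Put $M_s=\mathbb E[f(B_1)\mid B_s]$ for a standard Brownian motion $B$. Then, for $a\le1/2$,
$$\mathbb E\|M_a\|^2\le C(\nu+aN\ell)^2.$$

*Proof.* We have $dM_s=\sum_kA_k\,dB_s^k$, where
$$A_k=\mathbb E\big[f(B_1)(B_1^k-B_s^k)\mid B_s\big]/(1-s).$$
For $s\le1/2$, Bessel's inequality gives
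$$\sum_kA_k^2\preceq\mathbb E[f(B_1)^2\mid B_s]/(1-s)\preceq2NM_s.$$
Let $p=\lceil\ell\rceil+1$ and $y(s)=(\mathbb E\operatorname{tr}M_s^p/d)^{1/p}$. For $M\succeq0$, symmetric $A$ and $0\le i\le p-2$, one has $\operatorname{tr}(M^iAM^{p-2-i}A)\le\operatorname{tr}(M^{p-2}A^2)$. Itô's formula and Hölder's inequality therefore yield
$$(y^p)'\le Np(p-1)\,\mathbb E\operatorname{tr}M_s^{p-1}/d\le Np(p-1)\,y^{p-1}.$$
Thus $y(a)\le\nu+aNp$. Finally, $\mathbb E\|M_a\|^2\le d^{2/p}y(a)^2\le e^2y(a)^2$. $\square$

We now prove the theorem. The idea is to add the vectors $S_j$ to a single Gaussian vector in random order, with a small correction after each one that restores the Gaussian law.

**The corrections.** We use the following two results.

- *Hua, Song and Tudose (2026, Proposition 3.3).* If $S$ is finitely supported and Gaussian-dominated, it has a coupling with $Z\sim\mathcal N(0,I)$ such that $\mathbb E[Z\mid S]=S/2$ and each conditional law of $Z$ has a log-concave density with respect to $\mathcal N(0,I)$.
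- *Caffarelli (2000).* The Brenier map $T$ from $\mathcal N(0,I)$ to such a law is 1-Lipschitz. It is the gradient of a convex function, so $0\preceq\nabla T\preceq I$ almost everywhere.

Let $T_{j,s}$ be this map for the event $S_j=s$, and define the random function
$$F_j(z)=z+S_j/2-T_{j,S_j}(z).$$
For a standard Gaussian $Z$ *independent* of $S_j$, we then have
$$Z+S_j/2-F_j(Z)\sim\mathcal N(0,I),\qquad\mathbb E[F_j(Z)\mid S_j]=0,\qquad0\preceq\nabla F_j\preceq I. \tag{12}$$
For each fixed map $T=T_{j,s}$, the Gaussian Poincaré inequality gives $\operatorname{Cov}(T(Z))\preceq\mathbb E(\nabla T)^2\preceq\mathbb E\nabla T$. By the law of total covariance, $I\preceq\frac14\operatorname{Cov}(S_j)+\mathbb E\nabla T_{j,S_j}(Z)$. Equivalently,
$$\mathbb E\nabla F_j(Z)\preceq\tfrac14\operatorname{Cov}(S_j). \tag{13}$$

**A chain with Gaussian marginals.** Put $a=1/(2K)\le1/2$, $h=\lceil N/2\rceil$ and $\mathcal I=I(W;S_1,\dots,S_N)$. Draw standard Gaussians $G_0,\xi_1,\dots,\xi_N$ and a uniform permutation $\pi$, independently of one another and of $(W,S_1,\dots,S_N)$. With $j=\pi(k)$, define
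$$G_k=G_{k-1}+\sqrt a\,\Big(S_j/2-F_j\big(\sqrt a\,G_{k-1}+\sqrt{1-a}\,\xi_j\big)\Big).$$

Given $\pi$, each $G_k$ is standard Gaussian. Indeed, by induction,
$$G'=\sqrt a\,G_{k-1}+\sqrt{1-a}\,\xi_j,\qquad G''=\sqrt{1-a}\,G_{k-1}-\sqrt a\,\xi_j$$
are standard Gaussians, and $G'$, $G''$ and $S_j$ are independent. Moreover,
$$G_k=\sqrt a\,\big(G'+S_j/2-F_j(G')\big)+\sqrt{1-a}\,G'',$$
so (12) applies.

Let $\mathcal A_k=\{\pi(k),\dots,\pi(N)\}$ be the set of indices unused before step $k$, and put
$$\Phi_k=\sum_{j\in\mathcal A_k}F_j\big(\sqrt a\,G_{k-1}+\sqrt{1-a}\,\xi_j\big).$$
Sum the recursion over $k\le h$, take the inner product with $u=u(W)$, and take expectations. Given $\pi(1),\dots,\pi(k-1)$ and all variables other than $\pi$, the index $\pi(k)$ is uniform on $\mathcal A_k$. Hence
$$\frac h{2N}\,\mathbb E\Big\langle u,\sum_jS_j\Big\rangle=\frac{\mathbb E\langle u,G_h-G_0\rangle}{\sqrt a}+\sum_{k=1}^h\frac{\mathbb E\langle u,\Phi_k\rangle}{N-k+1}. \tag{14}$$
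The vector $G_0$ is independent of $W$, and $I(W;G_h)\le\mathcal I$. By (1), the first term on the right is at most $2\sqrt{K\mathcal I}$.

**Bounding the corrections.** Condition on $\pi(1),\dots,\pi(k-1)$. Then $\Xi=(G_{k-1},(\xi_j)_{j\in\mathcal A_k})$ is a standard Gaussian vector independent of $\Omega=(S_j)_{j\in\mathcal A_k}$. We have $\mathbb E[\Phi_k\mid\Omega]=0$ by (12), and $I(W;\Xi,\Omega)\le\mathcal I$ by data processing.

Write $H_j=\nabla F_j(\sqrt a\,G_{k-1}+\sqrt{1-a}\,\xi_j)$ and $H=\sum_{j\in\mathcal A_k}H_j$. Then
$$(\nabla_\Xi\Phi_k)(\nabla_\Xi\Phi_k)^\top=aH^2+(1-a)\sum_jH_j^2\preceq aH^2+H. \tag{15}$$

We claim that $\mathbb E\|H\|^2\le CK^2$. If $N\le\ell$, this follows from $\|H\|\le N\le K$.

Otherwise $\ell\le K$. Given $G_{k-1}$, the matrices $H_j$ are independent and lie between $0$ and $I$. With $\bar H=\mathbb E[H\mid G_{k-1}]$, the matrix Chernoff bound (Tropp, 2012) gives
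$$\Pr\big(\|H\|\ge x\mid G_{k-1}\big)\le d\exp\big((e-1)\|\bar H\|-x\big).$$
Thus $\mathbb E\|H\|^2\le C(\mathbb E\|\bar H\|^2+\ell^2)$. The matrix $\bar H$ is distributed as $M_a$ in Lemma A.2, for
$$f(z)=\sum_{j\in\mathcal A_k}\mathbb E_{S_j}\nabla F_j(z).$$
By (13), we may take $\nu=K$. Since $aN\ell\le K/2$, the claim follows.

By (15), $\mathbb E\|\nabla_\Xi\Phi_k\|^2\le C(aK^2+K)\le CK$. Lemma A.1 therefore gives $\mathbb E\langle u,\Phi_k\rangle\le C\sqrt{K\mathcal I}$.

In (14), the weights $1/(N-k+1)$ sum to at most $1$, and $h/(2N)\ge1/4$. Hence
$$\mathbb E\Big\langle u(W),\sum_jS_j\Big\rangle\le C\sqrt{K\mathcal I}.\qquad\square$$
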